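# Lower bounds for bandwidth selection from a table of short differences

Claude

*Autonomous unpublished manuscript*

**Summary.** With a kernel of order $r$ and pilot bandwidth $g$, smoothed cross-validation uses the pairwise differences of size $O(g)$, and the random part of its relative error has order $n^{-1/2}+n^{-1}g^{-(2r+1/2)}$. We show that this order is an information bound. Let the density be sufficiently smooth and positive on the circle, and let the differences up to $\rho\sim n^{-a}$, $0<a<1/2$, be counted in $m\sim n^b$ equal bins. If $0<b<1$, the minimax relative error among all functions of the counts has the order above, with $g=\rho$, capped at one. For a second order kernel, root $n$ selection then needs differences of size $n^{-1/9}$, and below $n^{-2/9}$ no selector is consistent. The exponent $b=1$ is critical. If $1<b<2-a$, the counts determine almost the whole sample, up to an isometry and small errors. Consistent selection is then always possible, and the rate is root $n$ when $b>3/2$.

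## 1 Introduction

Least squares cross-validation estimates the optimal bandwidth of a second order kernel estimator with relative error $n^{-1/10}$ (Hall and Marron 1987). Hall, Marron and Park (1992) reduced this error by presmoothing the pairwise differences. In their Theorem 3.1 the random part of the relative error has order

$$n^{-1/2}+n^{-1}g^{-(2r+1/2)}. \tag{1.1}$$

When $r=2$, the root $n$ rate therefore calls for $g\ge n^{-1/9}$, which is far larger than the bandwidth being selected. Their Sect. 2.4 explains this informally through the distribution function $\hat K$ of the differences: cross-validation is noisy because it consults $\hat K$ only near the origin.

That explanation suggests a lower bound, but (1.1) describes only one method, whose criterion is linear in $\hat K$. The short differences are numerous and dependent, and a nonlinear method might extract much more from them. We ask how far (1.1) can be improved without using longer differences.

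The existing bounds do not address this question. Bickel and Ritov (1988) and Hall and Marron (1991) give rates for procedures that see the whole sample, and Fan and Marron (1992) give the best root $n$ constant. For very smooth densities these bounds are all of order $n^{-1/2}$, which is also attained by Chiu (1991) and Jones, Marron and Park (1991). They say nothing about the range of differences required. Weak limit theorems for $\hat K$, such as that of Biscio and Svane (2022), do not control arbitrary functions of it.

Our main result is that (1.1) cannot be improved by any function of $\hat K$ tabulated at $n^b$ equally spaced points of $[0,g]$, for any $b<1$. The counts are observed exactly, and the selector need not be linear or continuous. We also show that the restriction on $b$ is needed, by reconstructing the sample from a finer table.

Reconstruction from unlabelled distances is known as the turnpike or beltway problem; see Huang and Dokmanić (2018). Jaganathan, Oymak and Hassibi (2013) recover $n$ random grid points from all their distances when the grid has $n^{2+\varepsilon}$ sites. Connelly, Gortler and Theran (2020) need only some of the distances, but to exponential precision. Here only a vanishing fraction of the distances is seen, and each bin holds many of them. Unlike those authors, we give no efficient algorithm.

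Section 2 describes the model, Sect. 3 states the results, and Sect. 4 proves them.

## 2 Definitions and ideas

### 2.1 The model

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb T=\mathbb R/\mathbb Z$, where $|u|$ denotes distance from zero. The kernel $K$ is bounded, symmetric, compactly supported and of order $r\ge2$, so $r$ is even. Put $R(K)=\int K^2$ and $R_l=R_l(f)=\int(f^{(l)})^2$.

Let $\mathcal F$ be the class of densities with

$$f\ge 1/C_0,\qquad R_r\ge 1/C_0,\qquad \max_{j\le s}\|f^{(j)}\|_\infty\le C_0 .$$

Here $s\ge4r+2$, and $C_0$ is large enough that these inequalities are strict for some $C^\infty$ density equal to 1 outside $(1/8,3/8)$. The target $h_0=h_0(f)$ is any minimizer over $(0,\bar h]$ of the mean integrated squared error, MISE, of the kernel estimator. The constant $\bar h$ is small and depends on $K$ and $\mathcal F$.

The *table* is $N=(N_1,\dots,N_m)$, where

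$$N_k=\#\{i<j:\ |X_i-X_j|\le k\delta\}.$$

Its range is $\rho=m\delta$. We assume throughout that $1/\delta$ is an integer and that

$$\rho\sim n^{-a},\qquad m\sim n^b,\qquad 0<a<1/2,\qquad 0<b<2-a. \tag{2.1}$$

Each bin then holds of order $q=n^2\delta$ pairs, and $q\to\infty$. A *table selector* is any function $\hat h$ of $N$. It may depend on $n,\delta,m,K$ and $\mathcal F$.

### 2.2 The ideas

The mean of the table is determined by $\gamma(u)=\int f(x)f(x+u)\,dx$ on $[0,\rho]$, and $R_r$ appears in the coefficient of $u^{2r}$. Changing that coefficient by $\theta$ moves each bin count by about $q\theta\rho^{2r}$. If the counts were independent and Poisson, the signal to noise ratio would be $\theta n\rho^{2r+1/2}$, in agreement with (1.1).

This calculation does not involve $m$, and it gives the wrong answer for large $m$. The reason is that one observation adds a pattern of about $n\rho$ differences to the table. The random part of this pattern has squared length $n\rho/q=m/n$, in units of the noise variance. For $m\ll n$ we can expand in these patterns. For $m\gg n$ they can be recognized individually.

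## 3 Main theorems

Define
$$\tau_n=\min\{1,\ n^{-1/2}+n^{-1}\rho^{-(2r+1/2)}\}.$$

**Theorem 3.1** *Assume (2.1) and $b<1$.*

(i) *For some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat h}\ \sup_{f\in\mathcal F}P_f\{|\hat h/h_0-1|>c\tau_n\}\ge1/3,$$
*where the infimum is over all table selectors.*

(ii) *If $s$ is sufficiently large, depending on $a$ and $r$, then some table selector has $\hat h/h_0-1=O_p(\tau_n)$ uniformly over $\mathcal F$.*

The lower bound comes from the following comparison. Let $\mathcal L_f$ be the law of $N$ under $f$.

**Theorem 3.2** *Assume (2.1) and $b<1$. There is a smooth path of $C^\infty$ densities $f_\theta\in\mathcal F$, $0\le\theta\le\theta_0$, not depending on $n$, with these properties. We have $R_r(f_\theta)=R_r(f_0)+2\theta$, the other $R_l$ with $l\le2r$ are constant, and uniformly in $\theta$,*
$$d_{TV}(\mathcal L_{f_\theta},\mathcal L_{f_0})\le C\theta\,n\rho^{2r+1/2}+o(1).$$

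**Theorem 3.3** *Assume (2.1) and $b>1$, and let $\varepsilon>0$.*

(i) *There is a configuration $X'$ of $n$ points, depending on the data only through $N$, for which the following holds with probability tending to one, uniformly over $\mathcal F$. After an isometry of $\mathbb T$ and a relabelling, $|X_i'-X_i|\le C/m$ for all but $n^{2-b+\varepsilon}$ indices $i$.*

(ii) *If $s$ is sufficiently large, depending on $b,r$ and $\varepsilon$, then some table selector has $\hat h/h_0-1=O_p(n^{-1/2}+n^{1-b+\varepsilon})$ uniformly over $\mathcal F$.*

*Remark 3.1.* For $r=2$, $b<1$ and large $s$, Theorem 3.1 gives the following minimax rates.

| Range $\rho$ | Relative error |
|---|---|
| $n^{-1/9}$ or more | $n^{-1/2}$ |
| $n^{-2/13}$ | $n^{-4/13}$ |
| $n^{-1/5}$ | $n^{-1/10}$ |
| $n^{-2/9}$ or less | does not tend to zero |

The middle rows are the rates of the data-based rule in Sect. 4 of Hall, Marron and Park (1992) and of ordinary cross-validation. Neither rate can be improved from such a table of the same range, however many derivatives are assumed.

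*Remark 3.2.* If $a>2/(4r+1)$, Theorem 3.2 gives two *fixed* $C^\infty$ densities whose tables are asymptotically indistinguishable, although the ratio of their optimal bandwidths does not tend to one.

*Remark 3.3.* The lower bounds also hold on the line. On $(1/2,1)$ the proof needs only that $f_\theta$ is bounded, is free of $\theta$, has mass $1/2$, and equals 1 on some arc. We may let it vanish on another arc and cut the circle there. This gives compactly supported $C^\infty$ densities with the same table and, for small $h$, the same MISE.

*Remark 3.4.* For $a\ge2/(4r+1)$ and large $s$, consistency is impossible when $b<1$ and possible when $b>1$. For $r=2$ and $\rho\sim n^{-1/5}$, the rate $n^{-1/10}$ is beaten once $b>11/10$, and root $n$ is reached once $b>3/2$. We do not determine the minimax rate in general for $1\le b\le3/2$.

## 4 Proofs

The constants $c,C>0$ do not depend on $n$ or $f$. We write $U\lesssim V$ for $U\le(\log n)^CV$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $O(n^{-C})$ for every $C$. Such a statement passes from a Poisson$(n)$ sample size to size $n$, since that size has probability at least $cn^{-1/2}$.

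We use Bernstein's inequality in the following form. A sum of independent centred terms $Y_i$ of norm at most $u$ has norm at most $C\{(vx)^{1/2}+ux\}$, except with probability $2e^{-x}$.

* For vectors, $v=\sum E|Y_i|^2$ (Pinelis 1994).
* For symmetric matrices, $v=\|\sum EY_i^2\|$, and the probability is multiplied by the dimension (Tropp 2012).
* For real martingale differences, $v$ is a bound on the sum of the conditional variances, and the upper tail needs only $Y_i\le u$ (Freedman 1975).

For variables bounded by a power of $n$, truncation shows that the bounds $u$ and $v$ need only hold w.v.h.p., at the cost of an exceptional event of negligible probability.

### 4.1 Preparatory lemmas

**Lemma 4.1** *There are constants $\beta_l$ depending on $K$, with $\beta_r>0$, such that uniformly over $\mathcal F$ we have $h_0\asymp n^{-1/(2r+1)}$ and*
$$\sum_{l=r}^{2r}\beta_lR_lh_0^{2l+1}=n^{-1}R(K)\{1+o(n^{-1/2})\}. \tag{4.1}$$

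*Proof.* For $h\le\bar h$,
$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\gamma(0)+\int\{(1-n^{-1})K*K-2K\}(u)\,\gamma(hu)\,du .$$
Since $\gamma$ is even and $\gamma^{(2l)}(0)=(-1)^lR_l$, differentiation and Taylor expansion give
$$h^2\,\mathrm{MISE}'(h)=-n^{-1}R(K)+\sum_{l=r}^{2r}\beta_lR_lh^{2l+1}+O(h^{4r+3}+n^{-1}h^{r+1}),$$
with $\beta_r=2r(\int u^rK/r!)^2$. This is negative near zero and positive at $\bar h$, and all its zeros have order $n^{-1/(2r+1)}$. At such points the remainder is $o(n^{-3/2})$. ∎

Suppose that estimators $\hat R_l$ satisfy
$$\sum_{l=r}^{2r}|\hat R_l-R_l|\,h_0^{2l-2r}=O_p(t_n),\qquad t_n\to0. \tag{4.2}$$
Solving $\sum\beta_l\hat R_lh^{2l+1}=R(K)/n$ for $hn^{1/(2r+1)}\in[C^{-1},C]$ then gives a selector with relative error $O_p(t_n+n^{-1/2})$.

**Lemma 4.2** *Let $\xi_i$ be i.i.d. marks, independent of a sample of size at most $2n$. Let $\varphi_\xi:\mathbb T\to\mathbb R^m$ vanish outside $[-2\rho,2\rho]$ and have total variation at most $n^C$. Let $J$ be an arc of length $|J|\ge\rho$, possibly all of $\mathbb T$. Suppose that $\alpha\ge1/n$, $\beta\ge1$, and that for all $\xi$, $x\in J$ and $w$,*
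$$\Big|\int\varphi_\xi(x-y)f(y)\,dy\Big|\le n^{-2},\qquad \sup|\varphi_\xi|^2+n\!\int|\varphi_\xi|^2\le\alpha,\qquad n^2E\!\int\langle w,\varphi_\xi\rangle^2\le\beta|w|^2 .$$
*For a fixed set $I$ of labels put $v_\xi^I(x)=\sum_{j\in I}\varphi_\xi(x-X_j)$ and $v_i^I=v^{I\setminus\{i\}}_{\xi_i}(X_i)1\{X_i\in J\}$. Then w.v.h.p., for all $i$ and $w$,*

(a) $|v_i^I|^2\lesssim\alpha$;

(b) $nE_\xi\int_J\langle w,v_\xi^I(x)\rangle^2dx\lesssim\beta|J|\,|w|^2$;

(c) $\sum_i\langle w,v_i^I\rangle^2\lesssim(\alpha+\beta|J|)\,|w|^2$.

*Proof.* Part (a) is Bernstein's inequality given $(X_i,\xi_i)$.

For (b), let $\nu$ be the centred counting measure of $\{X_j:j\in I\}$, restricted to the $2\rho$-neighbourhood of $J$. On $J$ we have $v^I_\xi=\varphi_\xi*\nu+O(1/n)$. W.v.h.p. the Fourier coefficients of $\nu$ are $\lesssim(n|J|)^{1/2}$ at all frequencies up to any fixed power of $n$. Higher frequencies are negligible, by the bound on total variation. Parseval's identity gives (b).

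Given $\{X_j:j\in I\}$, the vectors $v_i^I$ with $i\notin I$ are independent. So (a), (b) and the matrix inequality give (c) for the sum over $i\notin I$. For the full sum, use the decoupling identity
$$v_i^I=4E_S[1\{i\notin S\}\,v_i^{I\cap S}],$$
where $S$ is a uniformly random set of labels, and convexity of the operator norm. ∎

**Lemma 4.3** *Let $d\ge4r$. There is a smooth path of $C^\infty$ densities $f_\theta\in\mathcal F$, equal to 1 outside $(1/8,3/8)$, with the following property. Writing $\dot f=\partial f_\theta/\partial\theta$, we have $\int\dot f\,f_\theta^{(2r)}=1$, and $\dot f$ is orthogonal to every other monomial of degree $0,\dots,d$ in $f_\theta,f_\theta',\dots,f_\theta^{(d)}$.*

*Proof.* List all these monomials as $\Pi_\nu[f]$, and choose equally many points $x_\mu\in(1/8,3/8)$. The determinant of $(\Pi_\nu[f](x_\mu))$ is a nonzero polynomial in the numbers $f^{(j)}(x_\mu)$. An arbitrarily small perturbation of the density in the definition of $\mathcal F$ therefore gives an $f_0$ for which the $\Pi_\nu[f_0]$ are linearly independent on $(1/8,3/8)$.

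Choose $g_\mu\in C_c^\infty(1/8,3/8)$ such that the matrix $(\int g_\mu\Pi_\nu[f])$ is invertible at $f=f_0$, and hence nearby. For $f_\theta=f_0+\sum t_\mu(\theta)g_\mu$, the required identities form a smooth ordinary differential equation for $(t_\mu)$. It has a solution for small $\theta$. ∎

Along this path $dR_l/d\theta=2(-1)^l\int\dot f f_\theta^{(2l)}$, so the $R_l$ behave as stated in Theorem 3.2.

Put $\chi(u)=(1\{|u|\le k\delta\})_{k\le m}$, so that $N=\sum_{i<j}\chi(X_i-X_j)$. For $0<\ell\le\rho$ and $\xi$ uniform on $[-\ell,\ell]$, define
$$\Sigma_\ell=n^2E\int\{\chi(u+\xi)-\chi(u)\}\{\chi(u+\xi)-\chi(u)\}^Tdu .$$
For $z\in\mathbb R^m$ we set $z_0=0$.

**Lemma 4.4** (a) *If $\ell\le\delta$ then $\Sigma_\ell=n^2\ell\,\mathrm{Id}$.*

(b) *For every positive integer $M$, $\Sigma_\ell\le M^2\Sigma_{\ell/M}$.*

(c) *If $\ell\ge\delta$ and $j=\lfloor\ell/\delta\rfloor$ then*
$$z^T\Sigma_\ell^{-1}z\le Cq^{-1}\sum_{k=1}^m\{(z_k-z_{k-1})^2+j^{-2}z_k^2\}.$$

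*Proof.* For (a), a step shorter than $\delta$ crosses at most one of the points $\pm k\delta$. For (b), divide a step into $M$ equal parts.

For (c), let $\phi_k$ be the value of $w^T\chi$ on the $k$th bin, with $\phi_k=0$ for $k>m$. Then $w^T\Sigma_\ell w\ge cq\,\mathcal E$, where
$$\mathcal E=j^{-1}\sum_{i=1}^j\sum_{k\ge1}(\phi_{k+i}-\phi_k)^2.$$
Put $\bar\phi_k=j^{-1}\sum_{i=0}^{j-1}\phi_{k+i}$. By convexity, $\sum(\phi_k-\bar\phi_k)^2\le\mathcal E$. Inserting $\phi_{k+i}$ and averaging over $i$ gives
$$j^2\sum(\bar\phi_k-\bar\phi_{k+1})^2=\sum(\phi_k-\phi_{k+j})^2\le4\mathcal E .$$
Finally,
$$w^Tz=\sum(\phi_k-\bar\phi_k)(z_k-z_{k-1})+\sum(\bar\phi_k-\bar\phi_{k+1})z_k .$$
Apply the Cauchy–Schwarz inequality and maximize over $w$. ∎

### 4.2 Smoothness of the law of the table

Assume $b<1$, and let $f=f_\theta$ be as in Lemma 4.3. We show that the observations in $(1/2,1)$ smooth out any function of the table.

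Fix finitely many disjoint closed arcs in $(1/2,1)$, called *blocks*. Let $\mathcal G$ record which observations lie in $[0,1/2]$, which lie in each block, and the exact positions of all the others, which we call *frozen*. For large $n$,
$$N=\Phi+\sum_BN^B,$$
where $N^B$ counts the pairs having a point in block $B$. These terms are independent given $\mathcal G$. Neither the law of $\mathcal G$ nor the conditional law of any $N^B$ depends on $\theta$.

Put
$$\kappa=\rho+(m/n)^{1/2},\qquad M=\lfloor\kappa^{-1/8}\rfloor,\qquad \ell_t=\rho M^{-t}.$$
Let $t_0$ be the first $t$ with $n^2\ell_t<(n/m)^{1/2}$. Then $t_0$ is bounded, and $\sigma^2=n^2\ell_{t_0}$ lies between $(n/m)^{1/4}$ and $(n/m)^{1/2}$. By Lemma 4.4(a), $\Sigma_{\ell_{t_0}}=\sigma^2\mathrm{Id}$.

For a function $G$ from $\mathbb R^m$ to a Euclidean space, let $\|\nabla^kG\|_\ell$ be the supremum over $z$ of the Hilbert–Schmidt norm of its $k$th derivative, in the coordinates $\Sigma_\ell^{-1/2}z$.

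The first lemma finds independent coin tosses inside the table. Local limit theorems use the same device; see Penrose and Peres (2011).

**Lemma 4.5** *For any block $B$ there is a coupling in which $N^B=\lfloor\sigma Z\rfloor+U$ with probability $1-o(1)$. Here $Z$ is standard normal in $\mathbb R^m$ and independent of $(U,\mathcal G)$, and the integer part is taken coordinatewise.*

*Proof.* Cut $B$ into segments of length $4\rho$, discarding a remainder, and cut these into cells of length $\delta/\lceil n\rho\rceil\sim1/(nm)$. A *comb* consists of $4m$ cells of one segment, its teeth, spaced $\delta$ apart. There are at least $cn$ disjoint combs.

A comb has *type $k$*, where $1\le k\le m$, if it contains exactly two observations, lying in teeth $i$ and $i+k$ for some $m<i\le2m$. Under Poisson sampling the combs are independent, and each has type $k$ with probability at least $c/m$. So w.v.h.p. every type occurs at least $cn/m$ times.

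Condition on everything except the positions, within their cells, of the observations in combs having a type. Such a position affects only the pair in its own comb. A pair of type $k$ contributes a fair Bernoulli variable to $N_k$, and constants to the other coordinates. Thus $N^B$ is a constant plus a vector of independent symmetric binomials, each with at least $cn/m$ trials.

Divide the trials for one coordinate into groups of size $2\lceil10\sigma^2\rceil$. The centred sum of a group puts mass at least $c\sigma^{-1}\exp\{-j^2/(4\sigma^2)\}$ on each integer $j$ with $|j|\le\sigma^2$. Its law is therefore a mixture giving a fixed positive weight to the law of $\lfloor\sigma Z_1\rfloor$ conditioned on $[-\sigma^2,\sigma^2]$.

There are at least $c(n/m)^{1/2}$ groups, so some group uses this component, except with probability $\exp(-n^c)$. Put all the other trials into $U$. Removing the conditioning on $[-\sigma^2,\sigma^2]$ costs another $\exp(-n^c)$. Sum these errors over the $m$ coordinates. ∎

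The next lemma passes from one scale to the next. It uses exchangeable pairs (Stein 1986), which Röllin and Ross (2015) applied to the smoothness of integer variables.

**Lemma 4.6** *There is an integer $k_*$, depending only on $a$ and $b$, with the following property. Let $B$ be a block and $\ell=\ell_t$, with $t<t_0$. On a $\mathcal G$-event of probability $1-o(1)$, every smooth $G$ with values in any Euclidean space satisfies*
$$\big\|\nabla E\{G(\cdot+N^B)\mid\mathcal G\}\big\|_\ell\le C\max_{0\le k\le k_*}\|\nabla^kG\|_{\ell/M}.$$

*Proof.* Use coordinates in which $\Sigma_\ell=\mathrm{Id}$, and normalize the maximum to be 1. By Lemma 4.4(b), $|\nabla^kG|\le M^k$ for $k\le k_*$.

Let the $\xi_i$ be independent and uniform on $[-\ell,\ell]$. Put $\tilde X_i=X_i+\xi_i$ if both $X_i$ and $X_i+\xi_i$ lie in $B$, and $\tilde X_i=X_i$ otherwise. Replacing $X_i$ by $\tilde X_i$ changes $N^B$ by
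$$\Delta_i=\sum_{j\ne i}\Delta_{ij},\qquad\Delta_{ij}=\chi(\tilde X_i-X_j)-\chi(X_i-X_j).$$
Let $\Gamma=\sum_i\Delta_i\Delta_i^T$. We first show that w.v.h.p.
$$\max_i|\Delta_i|^2\lesssim\kappa,\qquad\big\|\Gamma-|B|\,\mathrm{Id}\big\|\lesssim\kappa^{1/2}. \tag{4.3}$$

Take $\varphi_\xi=\chi(\cdot+\xi)-\chi$. By Lemma 4.4, $|\varphi_\xi|^2\le C/\{n^2\min(\ell,\delta)\}$, and the support of $\varphi_\xi$ has measure at most $Cm\min(\ell,\delta)$. Also $\int\varphi_\xi=0$, and $f=1$ near $B$. Hence Lemma 4.2 applies to arcs in $B$, with $\alpha=C\kappa$ and $\beta=1$. This gives the first bound.

For the second, cut $B$ into arcs of length between $5\rho$ and $10\rho$. By Lemma 4.2(c), each contributes to $\Gamma$ a nonnegative definite matrix of norm $\lesssim\kappa$. Under Poisson sampling the contributions of alternate arcs are independent, and
$$E\Gamma=n^2E\Big[(|B|-|\xi|)\int\varphi_\xi\varphi_\xi^T\Big]=|B|\,\mathrm{Id}+O(\rho).$$
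The matrix inequality, with $u,v\lesssim\kappa$, proves (4.3).

From now on expectations are conditional on $\mathcal G$. We work on the event that (4.3) fails with conditional probability at most $n^{-C}$, for a large $C$. All terms below are polynomially bounded, so this failure is negligible.

Given the other observations, $(X_i,\tilde X_i)$ is exchangeable. With $Y=z+N^B$ and $S=\sum_i\Delta_i$, this yields
$$E\sum_i\Delta_i\otimes\{G(Y+\Delta_i)-G(Y)\}=-2E\{S\otimes G(Y)\}. \tag{4.4}$$
It also shows that each $\Delta_{ij}$ has mean zero in $(X_i,\xi_i)$. Therefore $E\Delta_i\Delta_j^T=E\Delta_{ij}\Delta_{ji}^T$ for $i\ne j$, and
$$E\langle w,S\rangle^2\le E\,w^T\Gamma w+\sum_{i\ne j:\ X_i,X_j\in B}E\langle w,\Delta_{ij}\rangle^2\le C|w|^2.$$
So the right side of (4.4) has norm at most $C(E|G(Y)|^2)^{1/2}\le C$.

Now expand the left side by Taylor's theorem. The linear term is $E\{\Gamma\nabla G(Y)\}$, which differs from $|B|\,E\nabla G(Y)$ by $\lesssim\kappa^{1/2}M$.

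For the other terms use $|\sum_i\Delta_i\otimes y_i|^2\le\|\Gamma\|\sum_i|y_i|^2$. The Gram matrix of the tensors $\Delta_i^{\otimes k}$ is the entrywise $k$th power of that of the $\Delta_i$. By Schur's product inequality its norm is at most $\|\Gamma\|\max|\Delta_i|^{2k-2}$. Hence
$$\sum_i|\nabla^kG(Y)\cdot\Delta_i^{\otimes k}|^2\lesssim\kappa^{k-1}M^{2k},$$
and the terms of order $2\le k<k_*$ tend to zero. The remainder is $\lesssim n^{1/2}(\kappa^{1/2}M)^{k_*}$, which tends to zero for large $k_*$. Thus $|E\nabla G(Y)|\le C$. ∎

**Lemma 4.7** *Given $k_0$, the blocks can be chosen so that the following holds. For each $A\subset\mathbb Z^m$ there is a $\mathcal G$-measurable function $F:\mathbb R^m\to[0,1]$, not depending on $\theta$, such that*
$$P_\theta(N\in A)=E_\theta F(\Phi)+o(1).$$
*On a $\mathcal G$-event of probability $1-o(1)$, we have $\|\nabla^kF\|_\rho\le C$ for $k\le k_0$. All bounds are uniform in $A$ and $\theta$.*

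*Proof.* Apply Lemma 4.5 to one block, and start with
$$F(z)=P(\lfloor z+\sigma Z\rfloor+U\in A\mid\mathcal G).$$
This is a Gaussian convolution of a function with values in $[0,1]$. Bessel's inequality for Hermite polynomials gives $\|\nabla^kF\|_{\ell_{t_0}}\le(k!)^{1/2}$ for all $k$.

Suppose that the current function has bounded derivatives at scale $\ell/M$, up to order $k'k_*$. Average it successively over $N^B$ for $k'$ new blocks. We claim that after $i$ blocks the derivative of order $i+k$ is bounded, when $i$ arguments are measured at scale $\ell$ and $k\le(k'-i)k_*$ at scale $\ell/M$. This follows by induction, on applying Lemma 4.6 to the derivatives themselves. Averaging never increases these norms, so the result has bounded derivatives at scale $\ell$ up to order $k'$.

Repeat this $t_0$ times, starting from order $k_0k_*^{t_0}$. Boundedly many blocks are needed. Finally, average over any unused blocks. ∎

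### 4.3 Proof of Theorem 3.2

The argument is a cumulant expansion in the manner of Barbour (1986). Choose successively $k_1$, $k_2$ and $d\ge\max(k_1,4r)$ so large that
$$n^2\kappa^{k_1},\qquad n^{k_1+1}\kappa^{k_2/2},\qquad n^{k_1+1}\rho^d$$
are all $O(n^{-1})$. Take the path of Lemma 4.3, and apply Lemma 4.7 with $k_0=k_1+k_2$. Work conditionally on $\mathcal G$, on the event of that lemma. It suffices to prove that
$$\Big|\frac{d}{d\theta}E_\theta F(\Phi)\Big|\le Cn\rho^{2r+1/2}+o(1). \tag{4.5}$$

Give $\mathbb R^m$ the norm $|z|^2=q^{-1}\sum(z_k-z_{k-1})^2$. By Lemma 4.4(c) with $j=m$, we have $z^T\Sigma_\rho^{-1}z\le C|z|^2$. Consequently
$$|\nabla^kF(z)\cdot T|\le C|T|\qquad\text{for all $z$ and all $k$-tensors $T$},\quad k\le k_0. \tag{4.6}$$
In this norm $\langle\chi(u),\chi(u')\rangle$ is $1/q$ if $|u|$ and $|u'|$ lie in the same bin, and zero otherwise.

Relabel the observations in $[0,1/2]$ as $X_1,\dots,X_{n'}$. They are independent with density $2f$, and we may assume $n'\ge n/4$. Let $\Phi_t$ be the table of $X_1,\dots,X_t$ together with the frozen points. Then
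$$\frac d{d\theta}EF(\Phi)=2n'\int\dot f(x)\,EF\Big(\Phi_{n'-1}+\sum_{j<n'}\chi(x-X_j)\Big)dx. \tag{4.7}$$

A *diagram* $H$ is a connected multigraph without loops, with vertices $1,\dots,v$ and $k$ ordered edges. Each vertex is either *integrated* or *summed*, and vertex 1 is integrated. Define
$$T_{H,t}=\int\sum\ \bigotimes_{\{i,j\}\in H}\chi(x_i-x_j)\ \ n\dot f(x_1)\,dx_1\prod_{i>1\ \mathrm{integrated}}nf(x_i)\,dx_i ,$$
where the summed variables run over distinct members of $X_1,\dots,X_t$. The *value* of $H$ is $E\{\nabla^kF(\Phi_t)\cdot T_{H,t}\}$. All its vertices lie within $k\rho$ of $(1/8,3/8)$, and so are far from the frozen points.

*Step 1: diagrams with many edges are negligible.* We claim that
$$E|T_{H,t}|^2\le C_Hn^2\kappa^k. \tag{4.8}$$
Expanding the square gives boundedly many terms. Each consists of two copies of $H$ with some summed vertices identified, so its graph has at most two components. Each vertex carries a measure bounded by $Cn\,dx$. The edges form $k$ twin pairs. Each pair carries a factor $1/q$, and the two lengths in a pair must lie in the same bin.

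Choose a spanning forest. Use as coordinates one vertex in each component and the displacements along the forest edges. The former contribute at most $Cn^2$. A twin pair having zero, one or two edges in the forest contributes at most a constant times
$$1/q,\qquad n\rho/q=m/n,\qquad n^2\rho\delta/q=\rho,$$
respectively. Each of these is at most $\kappa$, which proves (4.8). By (4.6), diagrams with $k_1<k\le k_0$ have value $o(1)$.

*Step 2: summed vertices can be removed.* Suppose that $k\le k_1$ and that $H$ has $p\ge1$ summed vertices. By symmetry, replace the sum by its number of terms, at most $n^p$, times the term involving the last $p$ observations. Integrate over these observations. Up to a bounded factor, this makes every vertex integrated and replaces $\Phi_t$ by $\Phi_{t-p}+\Delta$, where
$$\Delta=\sum_i\sum_{j\le t-p}\chi(x_i-X_j)+\sum_{i<i'}\chi(x_i-x_{i'}),$$
and $i,i'$ run over the formerly summed vertices.

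Each inner sum over $j$ has a mean of squared norm $O(\rho)$, and total variance $O(m/n)$. By Bernstein's inequality, $E|\Delta|^{k_2}\lesssim\kappa^{k_2/2}$. Expand $\nabla^kF(\Phi_{t-p}+\Delta)$ about $\Phi_{t-p}$, with remainder of order $k_2$. Since $|\chi|\le1$ and $v\le k_1+1$, the remainder contributes $\lesssim n^{k_1+1}\kappa^{k_2/2}$, which is negligible.

The term of order zero is the value of a fully integrated diagram. In each other term, multiply out the power of $\Delta$ and group coincident labels. This gives boundedly many diagrams with more than $k$ edges and at most $k_0$.

The same expansion applies to (4.7). After boundedly many repetitions, (4.7) equals $o(1)$ plus a bounded linear combination of values of fully integrated diagrams with $k\le k_1$.

*Step 3: fully integrated diagrams.* With $u_1=0$, such a diagram has
$$T_H=n^v\int\bigotimes_{\{i,j\}\in H}\chi(u_i-u_j)\,\Psi(u)\,du_2\cdots du_v,\qquad\Psi(u)=\int\dot f(x)\prod_{i=2}^vf(x+u_i)\,dx .$$
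Only $|u_i|\le k_1\rho$ contribute. Expand $\Psi$ in $u$ and apply Lemma 4.3.

If $v=1$ then $T_H=0$. If $v\ge3$ then $\Psi=O(\rho^d)$, and so $T_H=o(1)$. If $v=2$ then $\Psi=O(\rho^{2r})$, and orthogonality of the bins gives
$$|T_H|^2\le Cq^{-k}m(q\rho^{2r})^2\le Cn^2\rho^{4r+1}.$$
Together with (4.6), this proves (4.5). ∎

### 4.4 Proof of Theorem 3.1

(i) By (4.1), $|h_0(f_\theta)/h_0(f_0)-1|\ge c\theta-o(n^{-1/2})$. The Hellinger bound for the whole sample gives $d_{TV}(\mathcal L_{f_\theta},\mathcal L_{f_0})\le C\theta n^{1/2}$. With Theorem 3.2, this shows that the distance is eventually at most $1/3$ when $\theta$ is a small multiple of $\tau_n$.

For small $c$, the events $\{|\hat h/h_0-1|\le c\tau_n\}$ for the two densities are disjoint. One of them must therefore fail with probability at least $1/3$ under its own density.

(ii) If $\tau_n\asymp1$, take $\hat h=n^{-1/(2r+1)}$. Otherwise fix a large integer $j_0$ and put $g=\delta\lfloor m/j_0\rfloor\asymp\rho$. For $t=g,2g,\dots,j_0g$, the mean of $N_{t/\delta}/\binom n2$ is
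$$\int_{-t}^t\gamma=2\sum_{l<j_0}\frac{(-1)^lR_lt^{2l+1}}{(2l+1)!}+O(g^{2j_0+1}).$$
Solving this Vandermonde system gives estimators $\hat R_l$, $l\le2r$, with bias $O(g^{2j_0-2l})=O(n^{-1/2})$.

Each $\hat R_l$ is a $U$-statistic with kernel $g^{-2l-1}\psi_l(u/g)$, where $\psi_l$ is a fixed step function whose moments of order below $2l$ vanish. Its first Hoeffding projection is thus bounded, and its variance is $O(n^{-1}+n^{-2}g^{-4l-1})$.

If $a\le1/(2r+1)$, this gives (4.2) with $t_n=\tau_n$. For larger $a$, use $\hat R_l=0$ when $l>r$. The additional error is $O(h_0^2)=O(\tau_n)$. ∎

### 4.5 Proof of Theorem 3.3

We show that two typical configurations with the same table overlap somewhere, and that the overlap spreads around the circle. Both steps use random subsampling to reduce the size of a union bound, as in Maurey's empirical method (Pisier 1981).

Put $D=n\rho$ and $Q=n^\zeta$, where $0<\zeta<(b-1)/10$ is small. Then $qQ^{10}=o(D)$. Put $L=\lceil qQ^8\rceil$.

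Let $\psi$ equal $1$ on $(-1,1]$, equal $-1$ on $(-2,-1]\cup(1,2]$, and vanish elsewhere. Define $e(u)\in\mathbb R^m$ by $e_k(u)=\psi(|u|/\delta-k)$ for $3\le k\le m-2$, with the other coordinates zero. Write
$$e_{ij}=e(X_i-X_j),\qquad v_i=\sum_{j\ne i}e_{ij},\qquad W=\sum_{i<j}e_{ij}.$$
The vector $W$ is a linear function of $N$. Let $W^I$ be its analogue for the observations with labels in $I$.

As $\psi$ is even almost everywhere and has integral zero, $|\int e(x-y)f(y)dy|\le Cm^{1/2}\delta^3\le n^{-2}$. So Lemma 4.2 applies to $\varphi=e$, with $J=\mathbb T$, $\alpha=CD$ and $\beta=Cq$.

*Step 1: the size of $W$.* Fix $I$ and $w$, and reveal the observations one at a time. The increments of $\langle w,W^I\rangle$ are $\lesssim|w|$ w.v.h.p., by Bernstein's inequality given the new point. Their conditional means total at most $|w|$. Their conditional variances total $\lesssim q|w|^2$, by Lemma 4.2(b). Hence $|\langle w,W^I\rangle|^2\lesssim q|w|^2$ w.v.h.p. In particular, w.v.h.p.
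$$\max_k|W_k^I|^2\lesssim q,\qquad\max_{\omega\in\mathbb Z}\Big|\sum_kW^I_k\exp(2\pi\mathrm i\,\omega k\delta)\Big|^2\lesssim mq=nD. \tag{4.9}$$

With probability tending to one we also have
$$|W|^2\ge cnD. \tag{4.10}$$
To see this, put $y_j=\sum_{i<j}e_{ij}$, so that
$$|W|^2=\sum_j|y_j|^2+2\sum_j\langle W^{\{1,\dots,j-1\}},y_j\rangle .$$
The last sum has drift $\lesssim(nD)^{1/2}$ and total conditional variance $\lesssim qnD$, so it is $o_p(nD)$. In the first sum, the diagonal terms $\sum|e_{ij}|^2$ exceed $cnD$ w.v.h.p. The cross terms have expected absolute sum $O(n^3\rho\delta)=o(nD)$.

*Step 2: regular configurations.* Divide $\mathbb T$ into *cells* of length $\delta$, indexed modulo $1/\delta$, and let $[x]$ be the cell containing $x$. For a set $V$ of cells put $w_V(t)=\sum_{y\in V}w_{y-t}$, where $w_k=0$ outside $1,\dots,m$.

Call a configuration *regular* if it avoids the cell boundaries, and if both it and its mirror image have the following properties.

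(R1) Each cell has $\lesssim1$ points. Each arc of length $\rho/20$ has between $cD$ and $CD$ points. Each bin has $\lesssim q$ pairs.

(R2) For all $w$, $\sum_i\langle w,v_i\rangle^2\lesssim D|w|^2$.

(R3) For each cell $y$ there are $\lesssim q$ pairs $i\ne j$ such that $|X_i-y\delta|\le\rho$, and either $|X_i-X_j|\le20\delta$ or $|2X_i-X_j-y\delta|\le20\delta$.

(R4) For every set $V$ of $L$ cells, at most $DQ^{-3/2}$ labels $i$ satisfy $|(W-v_i)_V([X_i])|\ge L/4$.

We show that the sample is regular with probability tending to one. The point counts in (R1) are binomial, and (R2) is Lemma 4.2(c).

For the pair counts, reveal the observations in turn. While the upper bounds on point counts hold, a new observation creates $\lesssim1$ pairs of a given kind. It creates any with conditional probability $O(n\delta)$. So the total is $\lesssim q$ w.v.h.p., which completes (R1) and (R3).

For (R4), choose $V$ to maximize the number $Z$ of labels satisfying the inequality, and call these labels *exceptional*. Let $G$ contain each label independently with probability $p=L/(DQ^2)\to0$. Let $S$ be a uniformly random subset of $V$ of size $L'=\lceil qQ^4\rceil$.

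Condition on the sample, and on an exceptional label $i$ lying in $G$. Then $W_V^{G^c}([X_i])$ has mean $(1-p)^2(W-v_i)_V([X_i])$. It has the form $\langle W^{G^c},u\rangle$, where $u$ is a vector of zeros and ones with $|u|^2\le L$. By (R1) and (R2), its variance is at most
$$p\sum_{j\ne i}\langle v_j-e_{ij},u\rangle^2+p^2\sum_{j<l}\langle e_{jl},u\rangle^2\lesssim pDL=L^2Q^{-2}.$$
Given $G$ as well, $W_S^{G^c}([X_i])$ has mean $(L'/L)W_V^{G^c}([X_i])$ and, by (4.9), variance $\lesssim L'q$. Thus, outside a negligible set of samples, Chebyshev's inequality shows that
$$|W_S^{G^c}([X_i])|\ge L'/8 \tag{4.11}$$
has conditional probability at least $1/2$.

Now condition instead on $G$ and the observations outside $G$, and let $S$ be any set of $L'$ cells. By (4.9) and Parseval's identity, there are $\lesssim mq/L'$ cells $t$ with $|W^{G^c}_S(t)|\ge L'/8$. The number of $i\in G$ satisfying (4.11) is therefore binomial with mean $\lesssim pDq/L'$. A union bound over the at most $\delta^{-L'}$ choices of $S$ shows that w.v.h.p. this number is $\lesssim pDq/L'+L'$ for all of them.

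Comparing the two estimates gives
$$EZ\lesssim Dq/L'+L'/p\lesssim DQ^{-2}.$$
Markov's inequality proves (R4).

Define $X'$ to be any regular configuration with table $N$, chosen arbitrarily if there is none. Primes will denote quantities computed from $X'$. Note that $W'=W$.

*Step 3: an initial overlap.* In this step put $p=1/Q$ and $\lambda=pDQ^{-1/4}$. Let $\mathcal W$ be the set of values taken by $W$ on configurations of at most $2pn$ points. These values are constant on the faces of an arrangement of polynomially many hyperplanes, in dimension at most $2pn$. Hence $\log|\mathcal W|\lesssim pn$.

For a fixed set $I$ of labels put $z_i=\sum_{j\in I}e_{ij}$, $i\notin I$. These vectors are independent given the observations in $I$. Lemma 4.2 and the one-sided Bernstein inequality show that w.v.h.p.
$$\sum_{i\notin I}\langle w,z_i\rangle^2\lesssim D|w|^2\qquad\text{for all }w, \tag{4.12}$$
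$$\sum_{i\notin I}\min(\langle w,z_i\rangle,\lambda)\lesssim|w|(qpn)^{1/2}+\lambda pn\qquad\text{for all }w\in\mathcal W. \tag{4.13}$$
The average of $\sum_{i\notin I}z_i$ over all $I$ is $W/2$. By (4.10), with probability tending to one some $I$ satisfies (4.12), (4.13) and
$$\sum_{i\notin I}\langle W,z_i\rangle\ge cnD. \tag{4.14}$$
Fix such an $I$. By (4.12), $|z_i|^2\lesssim D$.

We claim that $\langle z_i,v'_\mu\rangle^2>pD^2$ for some $i$ and $\mu$. Suppose not. Retain each point of $X'$ independently with probability $p$, with indicators $\epsilon_\mu$, and let $w$ be the value of $W$ on the retained points. Taking expectations over the $\epsilon_\mu$ only, we have $Ew=p^2W$ and
$$E|w|^2\le p^4|W|^2+p^3\sum|v'_\mu|^2+p^2\sum|e'_{\mu\nu}|^2\lesssim p^2nD .$$
Moreover $w\in\mathcal W$ w.v.h.p. So the expectation of the left side of (4.13) is at most $o(p^2nD)$.

Next write $\langle w,z_i\rangle=U_{0i}+U_{1i}+U_{2i}$, where
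$$U_{0i}=p^2\langle W,z_i\rangle,\qquad U_{1i}=p\sum_\mu(\epsilon_\mu-p)\langle v'_\mu,z_i\rangle,\qquad U_{2i}=\sum_{\mu<\nu}(\epsilon_\mu-p)(\epsilon_\nu-p)\langle e'_{\mu\nu},z_i\rangle .$$
By (4.9) and (4.12), $\sum_iU_{0i}^2\lesssim p^4nD^2$. By (R1) for $X'$, $EU_{2i}^2\lesssim p^2qD$. By (R2) for $X'$, $\sum_\mu\langle v'_\mu,z_i\rangle^2\lesssim D^2$, and our supposition then gives $EU_{1i}^4\lesssim p^6D^4$. Hence
$$E\sum_i(\langle w,z_i\rangle-\lambda)_+\le C\sum_iE\Big(\frac{U_{0i}^2+U_{2i}^2}{\lambda}+\frac{U_{1i}^4}{\lambda^3}\Big)\lesssim p^2nD\,Q^{-1/4}.$$
Adding the two bounds gives $p^2\sum_i\langle W,z_i\rangle\le o(p^2nD)$, contrary to (4.14). This proves the claim.

There are therefore at least $DQ^{-1/2}/4$ pairs $(j,\nu)$ for which $|X_j-X_i|$ and $|X'_\nu-X'_\mu|$ are at most $\rho$ and differ by at most $4\delta$. For a fixed proportion of these pairs, $[X_j]=\pm[X'_\nu]+t$ with the same sign and the same $t$.

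Cut $\mathbb T$ into consecutive arcs $J_1,J_2,\dots$, each a union of cells with length between $\rho/10$ and $\rho/5$. Call a cell *shared* if it contains points of both configurations. By (R1), after an isometry of $X'$ preserving the grid, some $J_l$ contains at least $D/Q$ shared cells. Such isometries preserve regularity.

*Step 4: the overlap spreads.* Call a point of $X$ in $J_{l+1}$ *stray* if it is more than $20\delta$ from the ends of that arc, and no other point of $X$ and no point of $X'$ lies within $5\delta$ of it. Suppose that there are $L$ stray points, and let $V$ be the set of their cells.

Let $t$ be a shared cell in $J_l$, containing $X_i$ and $X'_\mu$. Each stray point contributes exactly 1 to $(v_i-v'_\mu)_V(t)$. Every other contribution comes from a point near the reflection of a cell of $V$ in $X_i$ or in $X'_\mu$. By (R3), these other contributions total $\lesssim Lq$ in absolute value, over all $t$.

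So for all but $\lesssim q$ of the shared cells,
$$(W-v'_\mu)_V(t)-(W-v_i)_V(t)\ge L/2 .$$
By (R4) for the two configurations, this can hold for at most $2DQ^{-3/2}$ cells. Since there are at least $D/Q$ shared cells, we have a contradiction. Thus there are fewer than $L$ stray points.

From the points of $X$ in $J_{l+1}$, discard the stray ones and those within $20\delta$ of an end or of another point of $X$. By (R1) and (R3), this removes $O(L)$ points. Each remaining point has a partner in $X'$ within $5\delta$, and these partners are distinct. There are at least $cD$ such points. After rotating $X'$ by at most six cells, $J_{l+1}$ therefore contains at least $D/Q$ shared cells.

Continue once around the circle. There are $O(1/\rho)$ steps, so the accumulated rotation is $O(\delta/\rho)=O(1/m)$. A partner can be used twice only where the last arc meets the first, and by (R1) this affects $\lesssim1/\rho$ points. In all, $O(L/\rho)=O(n^2Q^8/m)$ points are unmatched. Taking $\zeta$ small proves (i).

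*Step 5: the selector.* For $r\le l\le2r$ put
$$\hat R_l=\sum_{|\omega|\le Q}(2\pi\omega)^{2l}\Big|n^{-1}\sum_j\exp(2\pi\mathrm i\,\omega X'_j)\Big|^2 .$$
This is invariant under isometries. By Step 4, with probability tending to one it differs by $O(nQ^{4r+9}/m)$ from the same statistic computed from $X$. The latter estimates $R_l$ with error
$$O_p(n^{-1/2}+n^{-1}Q^{4r+1}+Q^{-2(s-2r)}).$$
Take $\zeta$ small and then $s$ large. Then (4.2) holds with $t_n=n^{-1/2}+n^{1-b+\varepsilon}$, where we may assume $\varepsilon<b-1$. This proves (ii). ∎
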